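\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\qu}{\overline{q}}
\newcommand{\ql}{\underline{q}}
\newcommand{\pu}{\overline{p}}
\newcommand{\pl}{\underline{p}}
\newcommand{\uu}{\overline{u}}
\newcommand{\ul}{\underline{u}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A one-cut proof of two properties of hydraulic equilibria\\ in single-pump district heating networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The consumers in a district heating network share pipes, so each valve affects the flow through the others. H\"allstr\"om, Agner and Pates proved two properties of this coupling for tree networks with one pump and strictly monotone pipes and valves. Opening valves or raising the pump pressure increases the total flow. If the pump feeds a single pipe at constant pressure, opening some valves reduces the flow through every valve that is left unchanged. This paper gives a short, self-contained proof of their theorem, including all strict inequalities. We add the flow balances of the vertices whose pressure has risen at least as much as that of the pump. This expresses the change in total flow as a sum of nonnegative terms, and both properties follow from that one identity. The proof applies unchanged to the same equations on any finite connected graph. It therefore also covers single-pump meshed networks in which each supply pipe has the same characteristic as its return pipe.
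\end{abstract}

\section{INTRODUCTION} \label{sec:introduction}

In a district heating network, consumers regulate the heat they receive by adjusting valves \cite{frederiksen}. The resulting flow rates depend nonlinearly on all valve positions, through component characteristics that are seldom known accurately. It is therefore useful to know which properties hold for every choice of monotone characteristics.

Two such properties were singled out by Agner and Rantzer in their analysis of anti-windup control \cite{agner}: when some valves are opened and none is closed, the total flow rises, and the flow through each unchanged valve falls. A version of these statements appears without proof in \cite[Prop.~1]{agner}. H\"allstr\"om, Agner and Pates \cite[Thm.~1]{hap} proved them for single-pump tree networks with strictly monotone components, the second under the assumption that the pump feeds one pipe at constant pressure.

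Their proof, the only earlier one that we know of, consists of three arguments by contradiction, each iterated along the tree. The first follows a path of reduced flow from the root to a leaf. The second obtains strictness by propagating equality to all edges and then separating two cases. The third climbs from a leaf to the root, applying the earlier conclusions to a growing sequence of subtrees.

Networks of monotone elements have a long history, going back at least to Duffin \cite{duffin} and to Birkhoff and Diaz \cite{birkhoff}. The general comparison results closest to our setting are those of Vuffray, Misra and Chertkov \cite[Thm.~3, Cors.~4 and~5]{vuffray}; see also \cite{misra}. They sum flow balances over a growing sequence of vertex sets to construct a path, along which potentials are then compared. Their results assume that the withdrawals in the two equilibria are ordered wherever no ordering of the potentials is given. Here the withdrawals are unknowns, and they can move in opposite directions.

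The present paper proves the full theorem of \cite{hap} from the flow balance across a single cut. The cut is defined by the change in pressure, which fixes the sign of every term in the balance. No induction or passage to subtrees is needed, and no outside result is used. Summing over a level set of the difference of two solutions is a standard device in proofs of maximum principles, and we claim no novelty for it. The contribution is the observation that one such sum gives the inequality for the total flow, its equality case, and the strict decrease at unchanged valves. Since the absence of cycles plays no role, we also obtain the extension to meshed networks raised in \cite{hap}, in the case where supply and return pipes have matching characteristics.

Section~\ref{sec:modeling} recalls the model. Section~\ref{sec:main} contains the theorem, its proof and the extension. Two small examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

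\section{MATHEMATICAL MODELING OF DISTRICT HEATING NETWORKS} \label{sec:modeling}

We use the stationary model and the notation of \cite{hap}.

\subsection{Graph representation}

Let $\G=(\V,\E)$ be a finite tree with at least one edge, directed away from a root $0$. The root is the pump. The leaves, meaning the vertices without outgoing edges, form the set $\V_L$ of consumers. All other vertices are junctions.

An edge $(i,j)$ stands for a supply pipe carrying the flow $q_{ij}$ from $i$ to $j$, together with a return pipe carrying the same flow back. At a vertex $j$, we write $p_j$ for the supply pressure minus the return pressure, and $q_j$ for the flow passing from the supply side to the return side.

\subsection{Hydraulic components}

The pressure loss over the two pipes of an edge is $f_{ij}(q_{ij})$. The pressure loss over the valve of consumer $l$, set at position $u_l$, is $g_l(q_l,u_l)$. Each $f_{ij}$ is a real function on a subset of $\mathbb{R}$, and each $g_l$ is a real function on a product of two such subsets. We call the components \emph{strictly monotone} if each $f_{ij}$ is strictly increasing, and each $g_l$ is strictly increasing in $q_l$ and strictly decreasing in $u_l$. Continuity is not required. Standard examples, with $\kappa>0$, are $f_{ij}(q)=\kappa q|q|$ on $\mathbb{R}$ and $g_l(q,u)=\kappa q^2/u^2$ for $q,u>0$.

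\subsection{Network properties}

An \emph{equilibrium} is a tuple $(p,q,u)$ that satisfies the component laws and conserves flow:
\begin{subequations}\label{eq:model}
\begin{align}
p_l &= g_l(q_l,u_l), \quad l\in\V_L, \label{eq:valve}\\
p_i-p_j &= f_{ij}(q_{ij}), \quad (i,j)\in\E, \label{eq:pipe}\\
q_j &= 0, \quad j\in\V\setminus(\V_L\cup\{0\}), \label{eq:junction}\\
q_j &= \sum_{i:(i,j)\in\E} q_{ij}-\sum_{i:(j,i)\in\E} q_{ji}, \quad j\in\V. \label{eq:balance}
\end{align}
\end{subequations}

\section{MAIN RESULTS} \label{sec:main}

The following theorem compares two equilibria of the same network. It is \cite[Thm.~1]{hap}, with the same hypotheses and conclusions.

\begin{theorem}\label{thm:main}
Let $(\pu,\qu,\uu)$ and $(\pl,\ql,\ul)$ solve \eqref{eq:model} on a rooted tree with strictly monotone components. Assume that $\pu_0\geq\pl_0$ and that $\uu_l\geq\ul_l$ for every $l\in\V_L$. Then
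\begin{equation}\label{eq:total}
\sum_{l\in\V_L}\qu_l\geq\sum_{l\in\V_L}\ql_l,
\end{equation}
and the inequality is strict if $\pu_0>\pl_0$ or $\uu\neq\ul$.

If in addition the root has out-degree one, $\pu_0=\pl_0$ and $\uu\neq\ul$, then every $k\in\V_L$ with $\uu_k=\ul_k$ satisfies
\begin{equation}\label{eq:fixed}
\qu_k<\ql_k.
\end{equation}
\end{theorem}

\begin{remark}
The condition on the root cannot simply be dropped. If two consumers are joined to the pump by separate edges and $p_0$ is fixed, neither valve affects the flow through the other.
\end{remark}

\begin{proof}
Write $\Delta x=\overline{x}-\underline{x}$ for the change in a quantity $x$, and put $Q=\sum_{l\in\V_L}q_l$. Adding \eqref{eq:balance} over all vertices and using \eqref{eq:junction} gives $Q=-q_0$. Strict monotonicity gives one sign rule for pipes and one for valves.

(P) By \eqref{eq:pipe}, $\Delta q_{ij}$ has the same sign as $\Delta p_i-\Delta p_j$.

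(V) At a consumer with $\Delta p_l\geq0$, either $\Delta q_l>0$ or $\Delta q_l=\Delta u_l=\Delta p_l=0$. Indeed, if $\Delta q_l\leq0$, then
\[
\pl_l\leq\pu_l=g_l(\qu_l,\uu_l)\leq g_l(\ql_l,\uu_l)\leq g_l(\ql_l,\ul_l)=\pl_l,
\]
so all three inequalities are equalities.

\emph{The cut.} Let
\[
S=\{j\in\V:\Delta p_j\geq\Delta p_0\},
\]
which contains $0$, and let $\partial S$ be the set of edges with exactly one end in $S$. By (P), $\Delta q_{ij}>0$ on edges leaving $S$ and $\Delta q_{ij}<0$ on edges entering $S$. When we add \eqref{eq:balance} over $j\in S$, the edges inside $S$ cancel, so $\sum_{j\in S}\Delta q_j=-\sum_{(i,j)\in\partial S}|\Delta q_{ij}|$. By \eqref{eq:junction} and $Q=-q_0$, this says
\begin{equation}\label{eq:cut}
\boxed{\;\Delta Q=\sum_{l\in S\cap\V_L}\Delta q_l+\sum_{(i,j)\in\partial S}|\Delta q_{ij}|.\;}
\end{equation}
Every term of the second sum is positive. Every term of the first is nonnegative by (V), since $\Delta p_l\geq\Delta p_0\geq0$ on $S$. This proves \eqref{eq:total}.

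\emph{Strictness.} If $\Delta Q=0$, then $\partial S$ is empty, so $S=\V$ because $\G$ is connected. Then \eqref{eq:cut} gives $\Delta q_l=0$ for every consumer $l$, and (V) gives $\Delta u_l=0$ and $\Delta p_0\leq\Delta p_l=0$. Thus $\uu=\ul$ and $\pu_0=\pl_0$.

\emph{Unchanged valves.} Under the additional assumptions, let $(0,c)$ be the only edge at the root. Then $\Delta q_{0c}=-\Delta q_0=\Delta Q>0$, so $c\notin S$ by (P). The edge $(0,c)$ therefore lies in $\partial S$ and contributes all of $\Delta Q$ to \eqref{eq:cut}, so $\partial S$ contains no other edge. The path from $c$ to $k$ avoids $(0,c)$, and hence $k\notin S$. This means $\Delta p_k<\Delta p_0=0$. Since $\Delta u_k=0$, \eqref{eq:valve} gives $\Delta q_k<0$.
\end{proof}

The proof allows edges to cross the cut in either direction and never uses uniqueness of paths. It therefore gives a more general statement.

\begin{corollary}\label{cor:mesh}
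Let $\G$ be a finite directed graph that is connected when directions are ignored. Let $0\in\V$, and let $\V_L$ be any nonempty subset of $\V\setminus\{0\}$. Then Theorem~\ref{thm:main} holds for the equations \eqref{eq:model} on $\G$ with strictly monotone components, if ``the root has out-degree one'' is read as ``exactly one edge meets $0$, and it points away from $0$''.
\end{corollary}

\begin{proof}
The proof above uses three facts about the graph: it is connected; the set of consumers is nonempty and excludes $0$; and, in the last step, some undirected path from $c$ to $k$ avoids the only edge $(0,c)$ at the root. The first two are assumed. For the third, take a shortest undirected path from $c$ to $k$. The vertex $0$ is not an end of this path, and it cannot be an interior vertex because it meets only one edge.
\end{proof}

\begin{remark}\label{rem:mesh}
The model \eqref{eq:model} takes the supply and return flows $q^s_{ij}$ and $q^r_{ij}$ of an edge to be equal. On a tree this follows from conservation of flow. In a meshed network it holds if the two pipes of each edge have the same strictly increasing characteristic $h_{ij}$, so that the supply and return pressures satisfy
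\[
p^s_i-p^s_j=h_{ij}(q^s_{ij}),\qquad p^r_j-p^r_i=h_{ij}(q^r_{ij}).
\]
For quadratic pipes this is \cite[Thm.~6]{pfetsch}. In general it follows from the classical uniqueness argument for monotone networks (cf.\ \cite{duffin}). Both $q^s$ and $q^r$ satisfy \eqref{eq:balance} with the same vertex flows, so $d=q^s-q^r$ has zero net inflow at every vertex. With $\sigma=p^s+p^r$, summation over the edges gives
\[
\sum d_{ij}\bigl(h_{ij}(q^s_{ij})-h_{ij}(q^r_{ij})\bigr)=\sum d_{ij}(\sigma_i-\sigma_j)=0.
\]
Each term on the left is positive unless $d_{ij}=0$. Hence $d=0$, and Corollary~\ref{cor:mesh} applies with $f_{ij}=2h_{ij}$.
\end{remark}

\section{NUMERICAL EXAMPLES} \label{sec:examples}

We illustrate the results with $f_{ij}(q)=q$ on every edge and $g_l(q,u)=q/u$, for $q,u>0$, at every consumer. The values are exact and can be checked by substitution in \eqref{eq:model}. In both examples $u_2=1/2$ stays fixed, while $u_1$ is raised from $1/2$ to $1$.

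\subsection{Two-consumer Network}

Take the edges $(0,3)$, $(3,1)$ and $(3,2)$, with $\V_L=\{1,2\}$ and $p_0=55$. The two equilibria are
\[
\begin{array}{c|ccc|ccc}
u_1 & p_3 & p_1 & p_2 & q_1 & q_2 & Q\\ \hline
1/2 & 33 & 22 & 22 & 11 & 11 & 22\\
1   & 30 & 15 & 20 & 15 & 10 & 25
\end{array}
\]
The total flow rises and $q_2$ falls. The pressure drops everywhere except at the pump, so $S=\{0\}$. As in the last step of the proof, the single term $|\Delta q_{03}|=3$ makes up the right-hand side of \eqref{eq:cut}.

\subsection{Meshed Network}

Now add the edge $(1,2)$, keep the same consumers, and take $p_0=120$. The equilibria become
\[
\begin{array}{c|ccc|cccc}
u_1 & p_3 & p_1 & p_2 & q_{12} & q_1 & q_2 & Q\\ \hline
1/2 & 72 & 48 & 48 & 0  & 24 & 24 & 48\\
1   & 65 & 35 & 40 & -5 & 35 & 20 & 55
\end{array}
\]
Consumer 1 now draws water along two routes, one of them against the direction of the new edge. Again $Q$ rises and $q_2$ falls, as Corollary~\ref{cor:mesh} requires.

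\section{CONCLUSION} \label{sec:conclusion}

For single-pump networks with strictly monotone components, all parts of the theorem of H\"allstr\"om, Agner and Pates follow from the identity \eqref{eq:cut}. The signs of its terms give the inequality for the total flow, and their vanishing gives the equality case. When the pump feeds one pipe at constant pressure, that pipe accounts for the whole sum, which forces a lower flow through every unchanged valve. The same argument covers meshed networks with matching supply and return pipes.

\subsection{Future Work}

In a meshed network whose supply and return pipes differ, the two layers can carry different flows. Such networks need not satisfy \eqref{eq:model} and are not covered here. It would be useful to know how much mismatch between the layers the two properties can tolerate.

\end{document}
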